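\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Limit solutions of commutative systems]{A short proof of existence and uniqueness of limit solutions when the reduced equation is uniquely solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider control systems that are affine in the derivative of an integrable input $u$, with commuting vector fields and a drift containing an ordinary control. We give a short, self-contained proof of the theorem of Aronna and Rampazzo on existence, uniqueness and representation of limit solutions, under a condition that their proof takes for granted: the ordinary Cauchy problem obtained by eliminating $\dot u$ is uniquely solvable. The proof rests on the chain rule and one compactness lemma. The condition holds for all inputs if the commuting fields have bounded, locally Lipschitz derivatives, and in this case continuous dependence on the data follows as well. The condition cannot be omitted: two explicit examples show that, under the originally stated hypotheses alone, both existence and uniqueness can fail.
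\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

Consider the Cauchy problem
\begin{align}
\label{E}\tag{E}&\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[a,b],\\
\label{IC}\tag{IC}&x(a)=\bar x,
\end{align}
where the fields $g_\alpha$ commute and $v$ is a bounded measurable control. When $u$ is only integrable, \eqref{E} has no classical meaning. Aronna and Rampazzo \cite{AR} define \emph{limit solutions}, at every time, by approximating $u$ with absolutely continuous inputs. Their main theorem \cite[Theorem 2.1]{AR} states that, under Hypotheses H and CC below, every initial point and control pair has exactly one limit solution.\footnote{Statements and formulas of \cite{AR} are numbered as in the arXiv version.}

The basic tool for commutative systems is a change of variables along the flows of the $g_\alpha$. It turns \eqref{E} into a \emph{reduced equation} in which $\dot u$ does not appear. This idea is due to Doss \cite{Doss} and Sussmann \cite{Sus} for continuous inputs, and to Bressan \cite{Bre} and Bressan and Rampazzo \cite{BR} for integrable ones. We use it too. The ordinary control $v$ was added in \cite{AR12,AR13,AR}. In \cite{AR12,AR} the state space is enlarged and the fields are straightened by the simultaneous flow-box theorem. A stability estimate is then obtained from a parametrized contraction principle in weighted norms, an a priori bound and a cut-off. The proof in \cite{AR13} imports that estimate from \cite{AR}, and \cite{AR15} quotes the theorem.

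The purpose of this note is to give a proof that needs none of these constructions. The reduced equation comes from differentiating one identity. A compactness lemma then shows that reduced trajectories which converge at one instant converge uniformly from that instant on. Existence and uniqueness both follow from this lemma, with no a priori bound and no Lipschitz estimate for the reduced equation.

One correction to the statement is unavoidable. After formulas (10)--(11) of \cite{AR} it is asserted, without proof, that the reduced Cauchy problem has a unique global solution, and the proof of the main theorem starts from that solution. The assertion does not follow from H and CC. In fact \emph{the theorem is false under H and CC alone}: there may be no limit solution (Example \ref{ExNone}), and there may be two (Example \ref{ExTwo}). We therefore state the assertion as a hypothesis, called (W), and add nothing else. We also prove that (W) always holds when the $Dg_\alpha$ are bounded and locally Lipschitz. Related failures, caused by low regularity or by unbounded derivatives, are known for rough and stochastic equations \cite{Dav,GL,LS}.

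Section \ref{SecLimit} contains the statements and the two examples. The theorems are proved in Section \ref{SecProofs}, which does not depend on the examples.

\medskip
\noindent\textbf{Notation and assumptions.}
We write $\cL^1(I;E)$ for the everywhere defined integrable maps $I\to E$, $L^1(I;E)$ for their classes modulo null sets, and $AC(I;E)$ for the absolutely continuous maps. The flow of a vector field $h$ is $\exp(th)$. Differential equations are understood in the sense of Carath\'eodory. The following hypotheses are those of \cite{AR}, and they are in force in every statement below.

\medskip
\noindent\textbf{Hypothesis H.}
\begin{itemize}
\item[(i)] $U\subset\R^m$ is compact. Given a bounded interval $I$, a time $\tau\in I$ and $u\in\cL^1(I;U)$, there are $u_k\in AC(I;U)$ with $|u_k(\tau)-u(\tau)|+\|u_k-u\|_1\to0$.
\item[(ii)] $V\subset\R^l$ is compact.
\item[(iii)] $f:[a,b]\times\R^n\times\R^m\times V\to\R^n$ is measurable in $t$ and continuous in $(x,u,v)$. It is locally Lipschitz in $(x,u)$, uniformly in $(t,v)$.
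\item[(iv)] The fields $g_\alpha:\R^n\to\R^n$ are of class $\cC^1$.
\item[(v)] $|(f(t,x,u,v),g_1(x),\dots,g_m(x))|\le A(1+|(x,u)|)$ for some constant $A$.
\end{itemize}

\noindent\textbf{Hypothesis CC.} The $g_\alpha$ are complete. If $u:[0,1]\to\R^m$ is Lipschitz and $u(0)=u(1)$, then every solution of $\dot x=\sum_\alpha g_\alpha(x)\dot u_\alpha$ on $[0,1]$ satisfies $x(0)=x(1)$.

\medskip
For $u\in AC([a,b];U)$ and $v\in L^1([a,b];V)$, problem \eqref{E}--\eqref{IC} has exactly one solution, which we call $x[\bar x,u,v]$.

\section{Limit solutions}\label{SecLimit}

By \emph{data} we mean a triple $(\bar x,u,v)\in\R^n\times\cL^1([a,b];U)\times L^1([a,b];V)$.

\begin{definition}[Limit solution, \cite{AR}]\label{DefLimit}
A map $x\in\cL^1([a,b];\R^n)$ is a \emph{limit solution} for the data $(\bar x,u,v)$ if each $\tau\in[a,b]$ admits a sequence $(u_k)\subset AC([a,b];U)$, possibly depending on $\tau$, whose trajectories $x_k:=x[\bar x,u_k,v]$ satisfy
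\begin{equation}\label{lim}
|(x_k,u_k)(\tau)-(x,u)(\tau)|+\|(x_k,u_k)-(x,u)\|_1\to0 .
\end{equation}
\end{definition}

For $z\in\R^m$ put
\[
\Phi_z:=\exp\Big(\sum_{\alpha=1}^m z_\alpha g_\alpha\Big).
\]
By H(v) this map is defined on all of $\R^n$, and its inverse is $\Phi_{-z}$. The flow of a $\cC^1$ family of vector fields is $\cC^1$ in the initial point and the parameters \cite[Chapter V]{Har}. Hence $(z,x)\mapsto\Phi_z(x)$ is $\cC^1$, and so Lipschitz on bounded sets. With $D$ denoting the derivative in $x$, set
\[
F(t,\xi,z,v):=D\Phi_{-z}(x)\,f(t,x,z,v),\qquad\text{where }x=\Phi_z(\xi).
\]
This map is measurable in $t$, continuous in $(\xi,z,v)$ and bounded on bounded sets. The \emph{reduced problem} is
\begin{align}
\label{RE}&\dot\xi=F(t,\xi,u(t),v(t)),\\
\label{RIC}&\xi(a)=\Phi_{-u(a)}(\bar x).
\end{align}
We shall use the following condition on the data.
\begin{itemize}
\item[(W)] For every $c\in\,]a,b]$, problem \eqref{RE}--\eqref{RIC} has exactly one solution on $[a,c]$.
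\end{itemize}

\begin{theorem}[Existence, uniqueness and representation]\label{Main}
Let the data $(\bar x,u,v)$ satisfy {\rm(W)}, and let $\xi$ solve \eqref{RE}--\eqref{RIC} on $[a,b]$. Then \eqref{E}--\eqref{IC} has exactly one limit solution, namely
\begin{equation}\label{rep}
x(t)=\Phi_{u(t)}(\xi(t)),\qquad t\in[a,b].
\end{equation}
\end{theorem}

We denote this solution by $x[\bar x,u,v]$ as well. There is no conflict, since a classical solution satisfies \eqref{lim} with $u_k=u$.

\begin{remark}
By the group law \eqref{group} below, $\Phi_{-z}(x)$ is the function $\varphi(x,z)$ of \cite{AR}. So \eqref{RE}--\eqref{RIC} is problem (10)--(11) of that paper, where its unique solvability is taken for granted on an arbitrary time interval. Thus (W) is part of the original argument, and the representation theorem \cite[Theorem 2.7]{AR}, which is \eqref{rep}, presupposes a unique reduced solution in its very statement. Here (W) is required only for the data under consideration.
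\end{remark}

The next two results give the conclusions of \cite[Theorems 2.3 and 2.4]{AR}.

\begin{theorem}[Continuous dependence]\label{Cont}
Suppose that $Dg_1,\dots,Dg_m$ are bounded and locally Lipschitz. Then all data satisfy {\rm(W)}, and therefore have a unique limit solution. Moreover:
\begin{itemize}
\item[(i)] for fixed $\bar x$ and $u$, if $v_k\to v$ in $L^1([a,b];V)$, then $x[\bar x,u,v_k]\to x[\bar x,u,v]$ uniformly;
\item[(ii)] for each $r>0$, the limit solutions with $|\bar x|\le r$ are uniformly bounded;
\item[(iii)] for each $r>0$ there is $M$ such that any two limit solutions $x_i=x[\bar x_i,u_i,v]$ with $|\bar x_i|\le r$ satisfy, at every $\tau\in[a,b]$,
\begin{multline*}
|x_1(\tau)-x_2(\tau)|+\|x_1-x_2\|_1\\
\le M\big(|\bar x_1-\bar x_2|+|u_1(a)-u_2(a)|+|u_1(\tau)-u_2(\tau)|+\|u_1-u_2\|_1\big).
\end{multline*}
\end{itemize}
\end{theorem}

\begin{theorem}[Pointwise dependence]\label{Point}
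Let $(\bar x,u,v)$ satisfy {\rm(W)}, and let $\hat u\in\cL^1([a,b];U)$ agree with $u$ at $a$ and almost everywhere. Then $(\bar x,\hat u,v)$ satisfies {\rm(W)}, and
\[
x[\bar x,u,v](t)=\Phi_{u(t)-\hat u(t)}\big(x[\bar x,\hat u,v](t)\big)\qquad\text{for all }t\in[a,b].
\]
\end{theorem}

We now show that (W) cannot be deleted from Theorem \ref{Main}, and that neither assumption on the $Dg_\alpha$ can be deleted from Theorem \ref{Cont}. In both examples $U$ is compact and convex, and H is immediate. Only $g_1$ is nonzero, so the solutions without drift are $\exp\big((u_1(t)-u_1(0))g_1\big)(x(0))$, and CC holds.

\begin{example}[Smooth bounded $g_1$, no limit solution]\label{ExNone}
Take $U=[-1,1]$ and
\[
\dot x_1=x_2,\qquad \dot x_2=\cos(x_1^2)\,\dot u,\qquad x(0)=(0,1).
\]
Let $h(q):=1+\frac12q^2+\frac14\sin(2q^2)$, so that $h'(q)=2q\cos^2(q^2)$. The solution of $\dot q=h(q)$, $q(0)=0$, tends to $+\infty$ at the finite time $T=\int_0^\infty\mathrm{d}q/h(q)$. On $[0,T]$ define
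\[
u(t):=\sin(q(t)^2)\quad\text{for }t<T,\qquad u(T):=0 .
\]
Since $\ddot q=h'(q)\dot q=\cos(q^2)\dot u$, the pair $(q,\dot q)$ is the classical solution on each $[0,c]$ with $0<c<T$. On such an interval (W) holds: the reduced problem has a solution by Lemma \ref{Red}, and at most one because $F$ is smooth.

A limit solution on $[0,T]$ restricts to a limit solution on $[0,c]$. By Theorem \ref{Main} it must therefore equal $(q,\dot q)$ on $[0,T[$. But $\int_0^T\dot q\dd t=+\infty$, whereas limit solutions are integrable. Hence there is none.
\end{example}

\begin{example}[Compactly supported $g_1$, two limit solutions]\label{ExTwo}
Let $g\in\cC^1(\R)$ have compact support, with $g(x)=0$ for $x\le0$ and $g(x)=x^{3/2}$ for $0\le x\le1$. On $[0,\frac1{10}]$, with $U=[-1,1]^2$, consider
\[
\dot x=v+u_2+g(x)\dot u_1,\qquad x(0)=0 .
\]
For $t>0$ set
\[
\theta:=-12/t,\qquad u:=(\sin\theta,0),\qquad y:=t^2(2+\cos\theta)^{2/3},
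\]
and let $u(0):=0$, $y(0):=0$. The function $y$ is Lipschitz. With $\psi:=2\sin\theta+\frac14\sin2\theta$ one computes
\[
g(y)\dot u_1=12t(2+\cos\theta)\cos\theta=6t+t^3\dot\psi .
\]
Let $I(t):=\int_0^t g(y)\dot u_1\dd s$. Since $|\psi|\le\frac94$, integration by parts gives $|I(t)-3t^2|\le\frac92t^3\le\frac12t^2$. As $3^{2/3}<\frac52$, we get $y\le I\le4t^2$. Put
\[
p:=y-I\le0,\qquad v:=\dot p .
\]
The control $v$ is bounded, and we take for $V$ a compact interval containing its values. By construction $\dot y=v+g(y)\dot u_1$ for $t>0$.

For large $k$ let $t_k:=12/(k\pi)$, which is a zero of $u_1$. Let $u_{1,k}$ vanish on $[0,t_k]$ and equal $u_1$ afterwards. Let $w_k$ be the tent function with base $[0,t_k]$ and integral $I(t_k)$. Its height is at most $8t_k<1$. Both $(u_{1,k},0)$ and $(u_{1,k},w_k)$ are absolutely continuous, take values in $U$, and tend to $u$ at every point.

The first control has trajectory $p$, because $g(p)=0$. The second has trajectory $p(t)+\int_0^tw_k\dd s$ on $[0,t_k]$. This reaches $y(t_k)$ at time $t_k$, so the trajectory equals $y$ afterwards. The two sequences of trajectories thus converge, boundedly and everywhere, to $p$ and to $y$. Both are limit solutions for $(0,u,v)$, and $p(t)\le0<y(t)$ for all $t>0$.
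\end{example}

\section{Proofs of the results of Section \ref{SecLimit}}\label{SecProofs}

\begin{lemma}\label{Red}
For all $z,w\in\R^m$,
\begin{equation}\label{group}
\Phi_z\circ\Phi_w=\Phi_{z+w}.
\end{equation}
If $u\in AC([a,b];U)$ and $x$ is the classical solution of \eqref{E}--\eqref{IC}, then $t\mapsto\Phi_{-u(t)}(x(t))$ solves \eqref{RE}--\eqref{RIC}.
\end{lemma}

\begin{proof}
When the input runs along a segment with increment $z$, the system without drift moves its state by $\Phi_z$. Applying CC to the triangle with vertices $0,w,z+w$ gives $\Phi_{-z-w}\circ\Phi_z\circ\Phi_w=\mathrm{id}$, which is \eqref{group}.

Hence $\varphi(x,z):=\Phi_{-z}(x)$ satisfies $\varphi(\Phi_{se_\alpha}(x),z+se_\alpha)=\varphi(x,z)$, where $e_\alpha$ is the $\alpha$th basis vector. Differentiating at $s=0$ gives $D\varphi\,g_\alpha+\partial_{z_\alpha}\varphi=0$. So in the chain rule for the absolutely continuous map $\varphi(x(t),u(t))$ the terms containing $\dot u$ cancel, and what remains is $D\varphi\,f=F$.
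\end{proof}

The next lemma adapts Kamke's classical argument that uniqueness implies continuous dependence (see \cite[Chapter II]{Har}).

\begin{lemma}\label{Prop}
Let $(\bar x,u,v)$ satisfy {\rm(W)}, with reduced solution $\xi$. Let $\xi_k$ solve \eqref{RE} on $[a,b]$ for controls $(u_k,v_k)$ that take values in $U\times V$ and tend to $(u,v)$ in $L^1$. If $\xi_k(s)\to\xi(s)$ at some $s\in[a,b[$, then $\xi_k\to\xi$ uniformly on $[s,b]$.
\end{lemma}

\begin{proof}
The hypotheses pass to subsequences, so it is enough to find one subsequence converging to $\xi$. Let $R:=1+\max|\xi|$. We may assume that $|\xi_k(s)|<R$. Let $c_k$ be the first time in $[s,b]$ at which $|\xi_k|=R$, or $b$ if there is none. The stopped paths $\eta_k(t):=\xi_k(\min\{t,c_k\})$, $t\in[s,b]$, are bounded by $R$ and satisfy
\[
\eta_k(t)=\xi_k(s)+\int_s^{\min\{t,c_k\}}F\big(r,\eta_k(r),u_k(r),v_k(r)\big)\dd r .
\]
The integrands are uniformly bounded, so the $\eta_k$ have a common Lipschitz constant. Using the Ascoli--Arzel\`a theorem, pass to a subsequence along which $\eta_k\to\eta$ uniformly, $c_k\to c$, and $(u_k,v_k)\to(u,v)$ almost everywhere.

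By dominated convergence, $\eta$ solves \eqref{RE} on $[s,c]$ with $\eta(s)=\xi(s)$. Extended by $\xi$ on $[a,s]$, it solves \eqref{RE}--\eqref{RIC} on $[a,c]$, so (W) gives $\eta=\xi$ on $[s,c]$. Therefore $|\xi_k(c_k)|=|\eta_k(c_k)|\to|\xi(c)|<R$. For large $k$ this forces $c_k=b$. Hence $c=b$ and $\xi_k=\eta_k\to\xi$ uniformly on $[s,b]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Define $x$ by \eqref{rep}. It is bounded and measurable, and $x(a)=\bar x$. Given $u_k\in AC([a,b];U)$ with $\|u_k-u\|_1\to0$, write
\[
x_k:=x[\bar x,u_k,v],\qquad \xi_k(t):=\Phi_{-u_k(t)}(x_k(t)).
\]
Suppose that $(x_k,u_k)(s)\to(x,u)(s)$ at some $s\in[a,b[$. Then $\xi_k(s)\to\xi(s)$, and the two lemmas give $\varepsilon_k:=\max_{[s,b]}|\xi_k-\xi|\to0$. Since $\Phi$ is Lipschitz on bounded sets, there is a constant $C$ such that
\begin{equation}\label{key}
|x_k(t)-x(t)|\le C\big(\varepsilon_k+|u_k(t)-u(t)|\big)\qquad\text{for all }t\in[s,b].
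\end{equation}
In particular, \eqref{key} holds with $s=a$ whenever $u_k(a)\to u(a)$.

\smallskip
\emph{Existence.} Fix $\tau$. By \eqref{key} with $s=a$, any $u_k\in AC([a,b];U)$ converging to $u$ in $L^1$, at $a$ and at $\tau$ satisfy \eqref{lim}. For $\tau=a$ such controls are provided by H(i).

For $\tau>a$, take $0<\delta<\tau-a$, and let $\tilde u$ equal $u(a)$ on $[a,a+\delta]$ and $u$ elsewhere. By H(i) there is $w\in AC([a,b];U)$ with $|w(\tau)-u(\tau)|+\|w-\tilde u\|_1<\delta^2$. Then $|w(\sigma)-u(a)|<\delta$ for some $\sigma\in[a,a+\delta]$. The control $t\mapsto w(\max\{t,\sigma\})$ differs from $u$ by less than $\delta$ at $a$, by less than $\delta^2$ at $\tau$, and by at most $\delta^2+\delta\operatorname{diam}U$ in $L^1$. Letting $\delta\to0$ gives the required sequence.

\smallskip
\emph{Uniqueness.} Let $y$ be a limit solution. Its sequence for $\tau=a$ satisfies \eqref{key} with $s=a$. Hence $y=x$ almost everywhere, and $y(a)=\bar x=x(a)$.

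Now take its sequence for a time $\tau>a$. Since $y=x$ almost everywhere, $(x_k,u_k)\to(x,u)$ in $L^1$. A subsequence converges almost everywhere, and so at some $s\in[a,\tau[$. For this $s$, inequality \eqref{key} at $t=\tau$ gives $y(\tau)=\lim x_k(\tau)=x(\tau)$.
\end{proof}

\begin{remark}
For $\tau>a$, neither H(i) nor Definition \ref{DefLimit} includes the condition $u_k(a)\to u(a)$, which is used in formulas (23), (25) and (26) of \cite{AR}. This is why we froze $w$ near $a$ in the existence part, and restarted from $s$ in the uniqueness part.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Cont}]
The matrix $J(s):=D\Phi_{sz}(x)$, $s\in[0,1]$, solves the variational equation
\[
J'=\Big(\sum_\alpha z_\alpha Dg_\alpha(\Phi_{sz}(x))\Big)J,\qquad J(0)=\mathrm{Id}.
\]
For $z$ in a bounded set, the coefficient is bounded and is locally Lipschitz in $(z,x)$, uniformly in $s$. By Gronwall's inequality, $J(1)=D\Phi_z(x)$ has the same two properties. Together with H(iii) and H(v), this shows that $F$ is locally Lipschitz in $(\xi,z)$, uniformly in $(t,v)$, and that $|F|\le C(1+|\xi|)$ for $z\in U$. An equation whose right-hand side is measurable in time, and locally Lipschitz with linear growth in the state uniformly in time, has a unique global solution from each initial point. This proves (W).

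Item (i) follows from \eqref{rep} and Lemma \ref{Prop} with $u_k=u$ and $s=a$. By the growth bound and Gronwall's inequality, all reduced solutions with $|\bar x|\le r$ stay in one closed ball $B$, and \eqref{rep} gives (ii).

For (iii), enlarge $B$ so that it contains the ball $|x|\le r$. Let $L$ be a Lipschitz constant in $(\xi,z)$ for both $F$ and $\Phi$ on $B\times(U\cup(-U))$. The reduced solutions $\xi_1,\xi_2$ satisfy
\begin{align*}
|\xi_1(a)-\xi_2(a)|&\le L\big(|\bar x_1-\bar x_2|+|u_1(a)-u_2(a)|\big),\\
\|\xi_1-\xi_2\|_\infty&\le e^{L(b-a)}\big(|\xi_1(a)-\xi_2(a)|+L\|u_1-u_2\|_1\big),\\
|x_1(t)-x_2(t)|&\le L\big(\|\xi_1-\xi_2\|_\infty+|u_1(t)-u_2(t)|\big),
\end{align*}
by \eqref{RIC}, Gronwall's inequality and \eqref{rep}, respectively. Evaluate the last line at $\tau$, integrate it over $[a,b]$, and add the two results.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Point}]
The two reduced problems have the same initial value and the same integral form. Hence both satisfy (W), with the same solution $\xi$. By \eqref{group}, $\Phi_{u(t)}(\xi(t))=\Phi_{u(t)-\hat u(t)}\big(\Phi_{\hat u(t)}(\xi(t))\big)$, and \eqref{rep} concludes the proof.
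\end{proof}

\section{Concluding remarks}

Once the reduced problem is uniquely solvable, existence and uniqueness of the limit solution both come from inequality \eqref{key}, and $\cC^1$ fields are enough. More regularity was used only in Theorem \ref{Cont}. Even there, item (i) needs only (W). Item (iii) needs in addition only the local Lipschitz continuity of $F$ and a uniform bound on the reduced trajectories, and both of these are also used in the proof of \cite[Theorem 3.1]{AR}.

The two examples have a common cause. The reduced drift $F$ contains $D\Phi$, so its growth and regularity depend on those of the $Dg_\alpha$, which Hypothesis H requires only to be continuous. The examples remain valid if approximating trajectories must be uniformly bounded, as in \cite{AR13,AR15}. We do not claim that (W) is necessary for a particular triple of data to have a unique limit solution.

\end{document}
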